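\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Consistent, efficient and exact inversion of random Laguerre tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

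\begin{abstract}
The cells of a Laguerre tessellation do not determine its weighted generators. Van der Jagt, Jongbloed and Vittorietti proposed a least-squares method for approximating the generators. They proved that it is consistent in probability for Poisson generators with bounded weights, and left the case of unbounded weights open. We show that their method is strongly consistent for every weight distribution and every convex averaging sequence of windows. The Poisson assumption can even be replaced by stationarity and a first moment condition. We then determine how accurately a Poisson-Laguerre tessellation can be inverted. In a window of volume $n$, a procedure which does not use the weight distribution recovers the weights, up to a common shift, with error of order $n^{-1/2}$, and the locations with error of order $n^{-1/2-1/d}$. The error has a Gaussian limit governed by an explicit Fisher information. If this information is finite, no procedure does better asymptotically, even when the weight distribution is known. For weight distributions with a power singularity we find the faster optimal rate, and for those with an atom we show that exact inversion from a bounded window is possible.
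\end{abstract}

\section{Introduction}
Laguerre tessellations are weighted Voronoi tessellations, and they are a standard model for foams and polycrystals. Their geometry is described in \cite{Aur}, Poisson generators are studied in \cite{LZ,GW}, and general stationary generators in \cite{PS}. Statistical methods for these models usually treat the weighted generators as data. Examples are the estimators of the weight distribution in \cite{JJV25} and the limit theorems for the underlying empirical processes in \cite{BGH}. An image, however, shows only cells, and different configurations of generators can produce the same cells \cite{Duan,Mey}. Passing from the cells to the generators is called inversion. It should be distinguished from the recovery of cells from their volumes and centroids, for which we refer to \cite{BPR}.

The work closest to ours is that of van der Jagt, Jongbloed and Vittorietti \cite{JJV}. They show that a Laguerre tessellation of $\RR^d$ in general position determines the generators of its cells up to a scale factor $\lambda$, a translation $c$ and a common shift of the weights. For a Poisson process with intensity measure $\nu_d\times\FF$ on $\RR^d\times(0,\infty)$ they estimate $(\lambda,c)$ by weighted least squares. Their main result, \cite[Theorem 4]{JJV}, gives consistency provided that a volume-weighted average of the generators stays bounded. They verify boundedness in probability when $\FF$ has bounded support and the windows are dilates of a centered convex body \cite[Theorem 7]{JJV}, and they ask whether consistency holds for every locally finite $\FF$. No rate of convergence is obtained. Rates matter in this problem: an error in $c$ is multiplied by $\|x\|$ in the weight of a generator at $x$, and an error in $\lambda$ by $\|x\|^2$. Consistency of $(\lambda,c)$ therefore does not imply that the weights in the window are recovered.

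We first answer the open question. The estimator of \cite{JJV} converges almost surely for every $\FF$ and along every convex averaging sequence. The same holds for any stationary process of generators for which the distance from a fixed point to the generator of its cell has finite mean (Theorem \ref{thm:consistent}).

We then ask for the best possible inversion in the Poisson case. The answer depends on the number
\[J=\int\frac{f'(h)^2}{f(h)}\,p(h)\,\mathrm{d}h,\]
where $f$ is the density of $\FF$, $p(h)$ is the probability that a generator of weight $h$ has a non-empty cell, and $J=\infty$ if there is no absolutely continuous density. We construct one procedure whose normalized error is asymptotically normal with variance $1/J$ for every $\FF$. We also prove that this cannot be improved when $J<\infty$ (Theorem \ref{thm:efficient}). The two weight distributions simulated in \cite{JJV}, a uniform and a discrete one, both have $J=\infty$. For the first we show that the optimal error in the weights is of order $1/n$ in a window of volume $n$ (Theorem \ref{thm:power}). For the second the error can be made exactly zero (Theorem \ref{thm:exact}).

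Several of our tools are borrowed. Improving a preliminary estimator by an estimated score goes back to Stone \cite{Sto} and Bickel \cite{Bic}, and we use Bickel's sample splitting. Newey \cite{New} reaches efficiency in regression through a growing family of moment conditions. Our definition of $J$ is a weighted form of Huber's variational definition of Fisher information \cite{Hub}. The lower bound is a convolution theorem in the sense of H\'ajek \cite{Haj}, which we derive from Stein's characterization of the normal law. The variance and likelihood formulas for visible generators are instances of the theory of Poisson hulls of Last and Molchanov \cite{LM}, see also \cite{BR}. The procedure in Theorem \ref{thm:power} is an analogue of Smith's estimator for non-regular regression \cite{Smi}.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:ls} treats the least-squares estimator, section \ref{sec:eff} efficient inversion, and section \ref{sec:fast} faster and exact inversion. Section \ref{sec:conclusion} lists what remains open, and the more routine proofs are collected in section \ref{sec:proofs}.

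\section{Preliminaries}\label{sec:prelim}
We always assume $d\ge2$. Lebesgue measure on $\RR^d$ is written $\nu_d$, open and closed balls are written $B(x,r)$ and $\bar B(x,r)$, and $\|\xi\|_p$ is the $L^p$-norm of a random variable. The letter $K$ stands for positive constants which may change from line to line. They depend only on $d$, $\FF$ and the shape of the window.

\subsection{Point processes}
A weighted point $\zeta=(x,h)\in\RR^d\times\RR$ has location $x$ and weight $h$. For a set $\varphi$ of weighted points put $S_y\varphi=\{(x-y,h):(x,h)\in\varphi\}$. A point process $\eta$ is stationary if its law is invariant under all $S_y$. A convex averaging sequence is an increasing sequence $(W_n)$ of compact convex sets whose inradii tend to infinity. For such a sequence, the surface area of $W_n$ and the volume of a neighborhood of $\partial W_n$ of fixed width are $o(\nu_d(W_n))$. We use the following ergodic theorem \cite[Theorem 12.2.IV]{DV}: if $\rho$ is a stationary random measure on $\RR^d$ with finite intensity $a$, then $\rho(W_n)/\nu_d(W_n)$ converges almost surely to a random variable with mean $a$.

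Outside section \ref{sec:ls}, $\eta$ is a Poisson process with intensity measure $\mu=\nu_d\times\FF$. Here $\FF\neq0$ is concentrated on $(0,\infty)$, and $F(t)=\FF((0,t])$ is finite for all $t$. The Mecke equation \cite[Theorem 4.4]{LP} states that, for non-negative measurable $G$,
\[\EE\sum_{\zeta_1,\dots,\zeta_k\in\eta\text{ distinct}}G(\zeta_1,\dots,\zeta_k,\eta)=\int\EE\, G(\zeta_1,\dots,\zeta_k,\eta\cup\{\zeta_1,\dots,\zeta_k\})\,\mathrm{d}\mu^k.\]

\subsection{Laguerre tessellations}
For $\zeta=(x,h)$ and a configuration $\varphi$ define
\[P_\zeta(y)=\|y-x\|^2+h,\qquad U_\varphi(y)=\inf_{\zeta\in\varphi}P_\zeta(y),\qquad C(\zeta,\varphi)=\{y:P_\zeta(y)\le U_\varphi(y)\}.\]
The set $C(\zeta,\varphi)$ is the Laguerre cell of $\zeta$. We call $\varphi$ regular if its locations are distinct, their convex hull is $\RR^d$, and $\{\zeta\in\varphi:P_\zeta(y)\le t\}$ is finite for all $y$ and $t$. The cells with interior points then form a locally finite tessellation by polytopes. The Poisson process $\eta$ is almost surely regular and in general position, see \cite{LZ,GW} and \cite[section 2.2]{JJV}.

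Write $U=U_\eta$, and let $\eta^*$ be the set of points of $\eta$ whose cells have interior points. For $y$ in the interior of a cell, let $T(y)$ be the location of the generator of that cell. The field $U$ is stationary and locally Lipschitz. As is familiar from optimal transport,
\begin{equation}\label{eq:grad}
\nabla U(y)=2(y-T(y))\quad\text{for almost all }y.
\end{equation}
A random variable is called $r$-local if it is a Borel function of the restriction of $U$ to $\bar B(0,r)$.

\begin{lemma}\label{lem:local}
Let $\eta$ be the Poisson process, $t>0$ and $r\ge1$.
\begin{enumerate}
\item $U(y)\wedge t^2$ depends only on the points of $\eta$ located in $B(y,t)$.
\item $\PP(\max_{\bar B(0,r)}U\ge t^2)\le Kr^de^{-t^d/K}$. The event $G_r=\{U(y)<\|y\|^2/4\text{ whenever }\|y\|\ge r\}$ fails with probability at most $Ke^{-r^d/K}$.
\item If $\xi$ is $r$-local and $\|y\|\ge4r$, then $|\Cov(\xi,\xi\circ S_y)|\le K\|\xi\|_4^2e^{-\|y\|^d/K}$.
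\end{enumerate}
\end{lemma}

Put $\tau(x)=\sup_y(U(y)-\|y-x\|^2)$. An added point $(x,h)$ receives a cell with interior points exactly when $h<\tau(x)$. This happens with probability $p(h)=\PP(\tau(0)>h)$.

\begin{lemma}\label{lem:p}
The function $p$ is positive, non-increasing and continuous on $\RR$, and $p(h)\le Ke^{-h^{d/2}/K}$ for $h\ge0$.
\end{lemma}

Let $D$ be a convex body or $\RR^d$, and put
\[Z_D(\varphi)=\{\zeta\in\RR^d\times\RR:P_\zeta(y)<U_\varphi(y)\text{ for some }y\in D\}.\]
The cell of $\zeta\in\eta$ meets $D$ in positive volume if and only if $\zeta\in Z_D(\eta\setminus\{\zeta\})$. The next lemma is the variance formula of \cite{LM} in the present setting.

\begin{lemma}\label{lem:iso}
Let $w\in L^2(\mu)$ have bounded support. Then
\[M_D(w)=\sum_{\zeta\in\eta}w(\zeta)\one\{\zeta\in Z_D(\eta\setminus\{\zeta\})\}-\int_{Z_D(\eta)}w\,\mathrm{d}\mu\]
has mean zero and variance at most $\int w(x,h)^2p(h)\,\mathrm{d}\mu$, with equality if $D=\RR^d$.
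\end{lemma}

These three lemmas are proved in section \ref{sec:proofs}.

\subsection{The overparameterization}
Let $\cQ$ be the $(d+2)$-dimensional space of polynomials
\[q(y)=(1-\lambda)\|y\|^2-2\langle c,y\rangle+z,\qquad\lambda,z\in\RR,\ c\in\RR^d,\]
and write $\lambda(q)$ for the parameter $\lambda$ of $q$. If $\lambda(q)>0$, define
\begin{equation}\label{eq:g}
g_q(x,h)=\Big(x-\tfrac12\nabla q(x),\ \lambda(q)h+q(x)-\tfrac14\|\nabla q(x)\|^2\Big).
\end{equation}
In the lifted coordinates $(x,t)=(x,h+\|x\|^2)$ of \cite{Aur}, this is the map $(x,t)\mapsto(\lambda x+c,\lambda t+z)$. It has Jacobian $\lambda(q)^{d+1}$, and
\begin{equation}\label{eq:action}
P_{g_q\zeta}=\lambda(q)P_\zeta+q,\qquad U_{g_q\varphi}=\lambda(q)U_\varphi+q,\qquad g_{q'}g_q=g_{\lambda(q')q+q'}.
\end{equation}
Thus the maps $g_q$ form a group $\cG$ which leaves all cells unchanged \cite{Mey}. Conversely, by \cite[Theorem 2]{JJV}, the cells of a regular configuration in general position determine their generators up to an element of $\cG$.

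\section{Consistency of weighted least-squares inversion}\label{sec:ls}
In the setting of \cite{JJV}, each location $x$ is available only in the form $(x-c_0)/\lambda_0$, where $\lambda_0>0$ and $c_0\in\RR^d$ are unknown. The estimator $(\hat\lambda_n,\hat c_n)$ minimizes
\begin{equation}\label{eq:criterion}
(\lambda,c)\mapsto\frac1{\nu_d(W_n)}\sum_{(x,h)\in\eta}\one_{W_n}(x)\int_{C((x,h),\eta)}\Big\|\lambda\frac{x-c_0}{\lambda_0}+c-y\Big\|^2\mathrm{d}y.
\end{equation}

\begin{theorem}[Consistent inversion]\label{thm:consistent}
Let $\eta$ be a stationary, almost surely regular point process on $\RR^d\times\RR$ with $\EE\|T(0)\|<\infty$, and let $(W_n)$ be any convex averaging sequence. With probability one, $(\hat\lambda_n,\hat c_n)$ is unique for large $n$ and
\[\lim_{n\to\infty}\ \sup_{x\in W_n}\Big\|\hat\lambda_n\frac{x-c_0}{\lambda_0}+\hat c_n-x\Big\|=0.\]
In particular, $\diam(W_n)(\hat\lambda_n-\lambda_0)\to0$ and $\hat c_n\to c_0$ almost surely. The assumptions hold for the Poisson process with any non-zero locally finite $\FF$.
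\end{theorem}

Neither ergodicity nor isotropy is assumed. The displacements $y-T(y)$ average out because they form the gradient of a stationary field, as the following lemma makes precise.

\begin{lemma}\label{lem:average}
Under the assumptions of Theorem \ref{thm:consistent}, let $w_n:\RR^d\to[-1,1]$ vanish outside $W_n$ and be Lipschitz on $W_n$, with Lipschitz constants tending to zero. Then almost surely
\[\int\big(w_n(T(y))-w_n(y)\big)\mathrm{d}y=o(\nu_d(W_n)),\qquad\int w_n(T(y))(y-T(y))\,\mathrm{d}y=o(\nu_d(W_n)).\]
\end{lemma}

\begin{proof}
Put $\delta(y)=\|y-T(y)\|$. For $M\in\mathbb N$ let $\rho_M$ be the measure with density
\[(1+\delta(y))\one\{\delta(y)>M\text{ or }|U(y)|\ge M\},\]
and let $\rho'_M$ be its image under $T$. Both measures are stationary. Since $T(y)=y+T(0)\circ S_y$, Fubini's theorem shows that they have the same intensity. This intensity is finite and tends to zero as $M\to\infty$. By the ergodic theorem, $(\rho_M+\rho'_M)(W_n)/\nu_d(W_n)$ has an almost sure limit $\varepsilon_M$. These limits decrease in $M$ and their means tend to zero, so $\varepsilon_M\downarrow0$ almost surely.

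If $\delta(y)\le M<\dist(y,\partial W_n)$, then $y$ and $T(y)$ are either both inside or both outside $W_n$. Hence the points with $\delta(y)\le M$ contribute $o(\nu_d(W_n))$ to
\[\int|w_n(T(y))-w_n(y)|(1+\delta(y))\,\mathrm{d}y.\]
The other points contribute at most $(\rho_M+\rho'_M)(W_n)$. As $M$ is arbitrary, this integral is $o(\nu_d(W_n))$. This proves the first claim and reduces the second to a bound on $\int w_n(y)(y-T(y))\mathrm{d}y$.

Let $U_M=\max(-M,\min(U,M))$. By \eqref{eq:grad}, the last integral differs from $\frac12\int_{W_n}w_n\nabla U_M$ by at most $\rho_M(W_n)$. With $\mathbf n$ the outer normal, integration by parts gives
\[\int_{W_n}w_n\nabla U_M=\int_{\partial W_n}w_nU_M\mathbf n-\int_{W_n}U_M\nabla w_n=o(\nu_d(W_n)).\]
Letting $M\to\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
Let $m_n$ be the centroid of $W_n$ and $s_n(x)=(x-m_n)/\diam(W_n)$. Introduce new parameters $(a,b)\in\RR\times\RR^d$ by
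\[\lambda\frac{x-c_0}{\lambda_0}+c-x=as_n(x)+b.\]
Then \eqref{eq:criterion} equals
\[\frac1{\nu_d(W_n)}\int\one_{W_n}(T(y))\,\|as_n(T(y))+b-(y-T(y))\|^2\,\mathrm{d}y,\]
a quadratic polynomial in $(a,b)$. Apply Lemma \ref{lem:average} to the restrictions to $W_n$ of $1$, of $\|s_n\|^2$ and of the coordinates of $s_n$. Apart from the constant term, the coefficients of the polynomial almost surely differ by $o(1)$ from those of $\kappa_na^2+\|b\|^2$, where $\kappa_n$ is the average of $\|s_n\|^2$ over $W_n$.

Some $x_*\in W_n$ has $\|s_n(x_*)\|\ge1/2$. Then $\|s_n\|\ge1/4$ on the subset $x_*+\frac14(W_n-x_*)$ of $W_n$, so $\kappa_n\ge4^{-d-2}$. The minimizer $(a,b)$ is therefore eventually unique and tends to zero, which gives the uniform convergence. We have $a=\diam(W_n)(\hat\lambda_n/\lambda_0-1)$, and evaluation at a fixed point of $W_1$ gives $\hat c_n\to c_0$. In the Poisson case the weights are positive, so $\|T(0)\|^2\le U(0)$, which is integrable by Lemma \ref{lem:local}.
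\end{proof}

\section{Efficient inversion of Poisson-Laguerre tessellations}\label{sec:eff}
We return to the Poisson process. Let $W$ be a convex body of volume one with the origin in its interior, and set
\[R=n^{1/d},\qquad W_n=RW,\qquad L=\log n,\qquad E_n=\{\max\nolimits_{W_n}U<L^2\}.\]
By Lemma \ref{lem:local}, $\PP(E_n^c)$ decays faster than any power of $n$. Let $X_n$ be the finite set of points of $\eta$ whose cells meet $W_n$ in positive volume, so that $U_{X_n}=U$ on $W_n$. On $E_n$, every $(x,h)\in X_n$ satisfies $h<L^2$ and $\dist(x,W_n)<L$, and $|X_n|\ge2$ if $n$ is large. As in \cite{JJV}, we regard the generators as known up to an element of $\cG$. Remark \ref{rem:edge} deals with cells which are cut by the window.

\begin{definition}
An inversion procedure is a measurable map which sends each finite configuration $\varphi$ to a member $g_{\hat q(\varphi)}\varphi$ of its $\cG$-orbit, and which is constant on orbits. It may depend on $n$.
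\end{definition}

The polynomial $\hat q(\varphi)$ is unique if $|\varphi|\ge2$. For a single point we make it unique by requiring $\lambda(\hat q)=1$. An example of a procedure is to choose the member of the orbit whose lifted points have mean zero and, if there are several, diameter one. We use this as a default whenever one of the constructions below is undefined, and we break ties lexicographically.

Let $e_0=1,e_1,\dots,e_{d+1}$ be an orthonormal basis of $\cQ$ in $L^2(W)$. The functions $e_{k,n}(y)=n^{-1/2}e_k(y/R)$ are orthonormal in $L^2(W_n)$. A common shift of the weights cannot be identified when $\FF$ is unknown, so we define the error of a procedure by
\[\Delta_n(\varphi)=\Big(\int_{W_n}\hat q(\varphi)\,e_{k,n}\Big)_{k=1}^{d+1},\qquad\Delta_n=\Delta_n(X_n).\]
Two properties will be used repeatedly. For $|\varphi|\ge2$, \eqref{eq:action} and the scaling of $e_{k,n}$ give
\begin{equation}\label{eq:equivariance}
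\hat q(g_q\varphi)=\hat q(\varphi)-\frac{\lambda(\hat q(\varphi))}{\lambda(q)}\,q,\qquad|\lambda(\hat q(\varphi))-1|\le Kn^{-1/2}R^{-2}\|\Delta_n(\varphi)\|.
\end{equation}
The vector $\Delta_n$ describes the errors of all generators at once. Suppose that it is bounded in probability, and let $(\hat x,\hat h)$ be the reconstruction of $(x,h)\in X_n$. By \eqref{eq:g}, uniformly over $X_n$,
\begin{equation}\label{eq:meaning}
\begin{aligned}
\hat x-x&=-\tfrac12n^{-1/2-1/d}\sum_{k=1}^{d+1}\Delta_{n,k}(\nabla e_k)(x/R),\\
\hat h-h&=z_n+n^{-1/2}\Big(\sum_{k=1}^{d+1}\Delta_{n,k}e_k(x/R)+o_P(1)\|\Delta_n\|\Big),
\end{aligned}
\end{equation}
where $z_n$ is the same for all generators.

\begin{definition}
The information $J$ is the smallest constant such that
\begin{equation}\label{eq:J}
\Big(\int a'\,\mathrm{d}F\Big)^2\le J\int\frac{a^2}{p}\,\mathrm{d}F\qquad\text{for all }a\in C_c^1(\RR).
\end{equation}
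If there is no such constant, then $J=\infty$.
\end{definition}

By the Riesz representation theorem in $L^2(\mathrm{d}F/p)$, $J$ is finite if and only if the distributional derivative of the measure $\FF$ on $\RR$ has the form $\ell\,\FF$ with $\int\ell^2p\,\mathrm{d}F<\infty$. In that case $\FF$ has a locally absolutely continuous density $f$ on $\RR$, with
\[f'=\ell f\quad\text{almost everywhere},\qquad J=\int\ell^2p\,\mathrm{d}F.\]
We always have $J>0$, since $f$ vanishes on $(-\infty,0]$ but not identically.

\begin{theorem}[Efficient inversion]\label{thm:efficient}
Let $\FF$ be any non-zero locally finite measure on $(0,\infty)$. Let $N\sim\mathcal N(0,J^{-1}I_{d+1})$, with $N=0$ if $J=\infty$.
\begin{enumerate}
\item The procedure of section \ref{sec:def}, which does not depend on $\FF$, has an error $\Delta_n^*$ which converges in distribution to $N$.
\item Suppose $J<\infty$, and let $\Delta_n$ be the error of any sequence of inversion procedures, possibly depending on $\FF$. For every compact convex set $A=-A$ in $\RR^{d+1}$,
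\[\limsup_{n\to\infty}\PP(\Delta_n\in A)\le\PP(N\in A).\]
Every subsequential limit of $\Delta_n$ in distribution has the form $N+\Gamma$ with $\Gamma$ independent of $N$.
\end{enumerate}
\end{theorem}

By \eqref{eq:meaning}, the rate $n^{-1/2}$ for the weights and the rate $n^{-1/2-1/d}$ for the locations can thus always be achieved. They can be beaten if and only if $J=\infty$.

\subsection{Definition of an estimator}\label{sec:def}
By \eqref{eq:action}, the data give the stationary field $U$ up to a scale factor and a trend in $\cQ$. We remove the trend by least squares and then make one correction.

\emph{Step 1: a preliminary inversion.} Let $\Pi_n$ be the orthogonal projection of $L^2(W_n)$ onto $\cQ$. If $\lambda(\Pi_nU)>0$, put
\[\tilde U_n=\frac{U-\Pi_nU}{\lambda(\Pi_nU)},\qquad\tilde q=-\frac{\Pi_nU}{\lambda(\Pi_nU)}.\]
Then $\tilde U_n$ is the field of $g_{\tilde q}X_n$ on $W_n$. Replacing $X_n$ by $g_qX_n$ multiplies both the numerator and the denominator of $\tilde U_n$ by $\lambda(q)$. Hence $\tilde U_n$ and $g_{\tilde q}X_n$ depend only on the orbit.

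\emph{Step 2: choice of a test functional.} Let $\mathcal T$ be the linear span of the functionals
\[u\mapsto\cos\big(t_0+t_1u(y_1)+\dots+t_lu(y_l)\big),\qquad l\ge1,\ t_i\in\RR,\ y_i\in\mathbb Q^d,\]
acting on continuous functions $u$. Write $\dot\Psi(u)=\frac{\mathrm d}{\mathrm ds}\Psi(u+s)|_{s=0}$ and $\Psi[u](y)=\Psi(u(y+\cdot))$. Enumerate as $\Psi_1,\Psi_2,\dots$ the members of $\mathcal T$ for which all $t_i$ and all linear coefficients are rational. By inserting zeros in the list, we arrange that $\Psi_j$ involves only points of $\bar B(0,j)$, and that $\Psi_j$ and its first two derivatives for the supremum norm are bounded by $j$.

Let $m=\lceil n^{1/3}\rceil$, and let $\av$ denote the average over $\frac12W_m$. For $j\le L$ put $Y_j=\Psi_j[\tilde U_m]$ and
\[\hat\beta_j=\av\dot\Psi_j[\tilde U_m],\qquad\hat\sigma_j^2=\int_{B(0,4L)}\Big(\av\big(Y_j\,Y_j(\cdot+y)\big)-(\av Y_j)^2\Big)\mathrm{d}y.\]
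For large $n$ these expressions involve $\tilde U_m$ only on $W_m$. Let $\hat\jmath$ minimize $(\hat\sigma_j^2+1/L)/\hat\beta_j^2$ over the indices $j\le L$ with $\hat\beta_j\ne0$.

\emph{Step 3: the correction.} Let $V_n=\{y:\bar B(y,L)\subset W_n\}\setminus2W_m$. For $k\ge1$ let $w_k$ vanish outside $V_n$, and on $V_n$ let it equal $e_{k,n}$ minus the average of $e_{k,n}$ over $V_n$. The output of the procedure is $g_{q'}g_{\tilde q}X_n$, where
\[q'=-\frac1{\hat\beta_{\hat\jmath}}\sum_{k=1}^{d+1}\Big(\int w_k\,\Psi_{\hat\jmath}[\tilde U_n]\Big)e_{k,n}.\]

\subsection{Limiting behavior of the estimator}
For a square-integrable function $\xi$ of $\eta$, define a seminorm $\sigma$ by
\[\sigma(\xi)^2=\limsup_{n\to\infty}\frac1n\Var\int_{W_n}\xi\circ S_y\,\mathrm{d}y.\]
If $\xi\in L^4$ is $r$-local with $r\geq1$, Lemma \ref{lem:local} gives
\begin{equation}\label{eq:sigma}
\sigma(\xi)^2=\int\Cov(\xi,\xi\circ S_y)\,\mathrm{d}y,\qquad\sup_n\frac1n\Var\int_{W_n}\xi\circ S_y\,\mathrm{d}y\le Kr^d\|\xi\|_4^2.
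\end{equation}
Let $\bar U=U-\EE U(0)$ and
\[\beta_j=\EE\dot\Psi_j(\bar U),\qquad\sigma_j=\sigma(\Psi_j(\bar U)),\qquad v=\inf\{\sigma_j^2/\beta_j^2:\beta_j\ne0\}.\]

\begin{proposition}\label{prop:clt}
If $v<\infty$, then $\Delta_n^*$ converges in distribution to $\mathcal N(0,vI_{d+1})$.
\end{proposition}

The proof is a Taylor expansion followed by a cumulant bound, and is given in section \ref{sec:proofs}. The geometry enters in the next proposition, which shows that functionals of $U$ capture all of the information $J$.

\begin{proposition}\label{prop:v}
For every $\FF$ we have $v\le1/J$.
\end{proposition}

\begin{proof}
We may assume $v>0$. Fix a finite $v_0\in(0,v]$. It suffices to prove \eqref{eq:J} with the constant $1/v_0$. We have $\sqrt{v_0}|\beta_j|\le\sigma_j$ for all $j$, and we extend this inequality to larger classes of functionals.

\emph{Local functionals.} By \eqref{eq:sigma}, both sides are continuous in the parameters of $\Psi_j$. The class $\mathcal T$ is invariant under $\Psi\mapsto\Psi(\cdot+t)$. Hence $\sqrt{v_0}|\EE\dot\Psi(U+t)|\le\sigma(\Psi(U+t))$ for all $\Psi\in\mathcal T$ and $t\in\RR$. Integration gives, for $s>0$,
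\begin{equation}\label{eq:integrated}
\sqrt{v_0}\,|\EE\Psi(U+s)-\EE\Psi(U)|\le\int_0^s\sigma(\Psi(U+t))\,\mathrm{d}t.
\end{equation}
Let $\pi_t$ be the law of $U+t$ in the space of continuous functions on $\bar B(0,r)$, and let $\pi=\pi_0+\pi_s+\int_0^s\pi_t\,\mathrm{d}t$. The members of $\mathcal T$ with all $y_i$ in this ball are dense in $L^4(\pi)$. Indeed, a function in $L^{4/3}(\pi)$ which annihilates them defines a signed measure whose finite-dimensional marginals have zero Fourier transform, so it vanishes. By \eqref{eq:sigma}, inequality \eqref{eq:integrated} therefore holds for every Borel functional $\Psi\in L^4(\pi)$.

\emph{Functionals of the generators.} Fix $H>0$. Consider Borel functions $b,B:\RR\to[-H,H]$ with $b=0$ on $(H,\infty)$, and put
\[\xi(b,B)=\sum_{(x,h)\in\eta^*,\ x\in[0,1]^d}b(h)-\int_{[0,1]^d}B(\tau(x))\,\mathrm{d}x.\]
Define $\xi_r(b,B)$ in the same way, but count only generators whose cells meet $\bar B(0,r)$ in positive volume, and take the supremum defining $\tau$ only over $\bar B(0,r)$. These generators can be read off from the quadratic pieces of $U$ on the ball. Thus $\xi_r(b,B)=\Psi(U)$ is $r$-local, and $\Psi(U+t)=\xi_r(b(\cdot+t),B(\cdot+t))$. For $t\ge0$, all these variables are bounded in absolute value by $H\eta([0,1]^d\times(0,H])+H$, which has finite moments of every order.

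Let $r\ge2\sqrt d$. On $G_r$ we have $U(y)<\|y-x\|^2$ for $x\in[0,1]^d$ and $\|y\|\ge r$. Since the weights and $\tau$ are positive, this implies $\xi_r=\xi$ on $G_r$. By Lemma \ref{lem:local}, $\|\xi-\xi_r\|_4=O(e^{-r^d/K})$, uniformly in $(b,B)$. Applying \eqref{eq:sigma} to the terms of $\xi-\xi_r=\sum_{i\ge0}(\xi_{r+i+1}-\xi_{r+i})$ shows that $\sigma(\xi-\xi_r)\to0$, again uniformly. There are two consequences. First, letting $r\to\infty$ in \eqref{eq:integrated} gives
\begin{equation}\label{eq:bB}
\sqrt{v_0}\,\big|\EE\xi(b(\cdot+s),B(\cdot+s))-\EE\xi(b,B)\big|\le s\sup_{0\le t\le s}\sigma\big(\xi(b(\cdot+t),B(\cdot+t))\big).
\end{equation}
Second, $\sigma(\xi)\le Kr^{d/2}\|\xi\|_4+\varepsilon_r$, where $\varepsilon_r\to0$ and $\varepsilon_r$ does not depend on $(b,B)$. As $\xi$ is linear in $(b,B)$ and $H$ is arbitrary, $\sigma$ is $L^4$-continuous on the family of variables $\xi(b,B)$ with a given $H$.

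\emph{Choice of $b$ and $B$.} Given $a\in C_c^1(\RR)$ and $s\in[0,1]$, take
\[b_s(h)=\frac{a(h)}{p(h-s)},\qquad B_s(t)=\int\one\{h<t\}\,b_s(h)\,\mathrm{d}F(h).\]
One value of $H$ works for all $s$. The Mecke equation gives $\EE\xi(b,B)=\int bp\,\mathrm{d}F-\EE B(\tau(0))$. Hence
\[\EE\xi(b_s,B_s)=0,\qquad\EE\xi(b_s(\cdot+s),B_s(\cdot+s))=\int\big(a(h+s)-a(h)\big)\mathrm{d}F(h).\]
Let $0\le t\le s\to0$. By Lemma \ref{lem:p}, $b_s(\cdot+t)\to b_0$ uniformly. Moreover, $B_s(\cdot+t)\to B_0$ boundedly outside the countable set of atoms of $\FF$, and $\tau(0)$ has no atoms. So $\xi(b_s(\cdot+t),B_s(\cdot+t))\to\xi(b_0,B_0)$ in $L^4$. Dividing \eqref{eq:bB} by $s$, we obtain
\[\sqrt{v_0}\,\Big|\int a'\,\mathrm{d}F\Big|\le\sigma(\xi(b_0,B_0)).\]
Finally, $\int_{W_n}\xi(b_0,B_0)\circ S_y\,\mathrm{d}y=M_{\RR^d}(w)$ with $w(x,h)=b_0(h)\,\nu_d(W_n\cap(x-[0,1]^d))$. Lemma \ref{lem:iso} now gives $\sigma(\xi(b_0,B_0))^2=\int b_0^2p\,\mathrm{d}F=\int a^2p^{-1}\mathrm{d}F$, as required.
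\end{proof}

\subsection{A lower bound for all inversion procedures}
Call a finite configuration admissible if each of its cells meets $W_n$ in positive volume, and write $Z=Z_{W_n}$. We have $X_n=\varphi$ if and only if $\varphi$ is an admissible subset of $\eta$ and $\eta\cap Z(\varphi)=\emptyset$. Suppose that $\FF$ has a density $f$. By the Mecke equation (compare \cite[Theorem 3.2]{LM}), $X_n$ then has the density
\begin{equation}\label{eq:density}
\rho(\varphi)=\one\{\varphi\text{ admissible}\}\,e^{-\mu(Z(\varphi))}\prod_{(x,h)\in\varphi}f(h)
\end{equation}
with respect to $\mathrm{d}\varphi=\sum_{i\ge1}\nu_{(d+1)i}/i!$. Moving $X_n$ along its orbit shifts the error of every procedure by almost the same amount. We compare this shift with the change in $\rho$.

\begin{proposition}\label{prop:stein}
Suppose $J<\infty$. Let $\Delta_n$ be the error of any sequence of procedures and $\Gamma_n=\Delta_n-\Delta_n^*$. Let $\psi(u,u')=\psi_0(u)+\psi_1(u,u')$ with $\psi_0\in C_c^1(\RR^{d+1})$ and $\psi_1\in C_c^1(\RR^{2d+2})$. Then, with $\partial_k=\partial/\partial u_k$ and $1\le k\le d+1$,
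\[|\EE\,\partial_k\psi(\Delta_n^*,\Gamma_n)|\le\sqrt J\,\|\psi(\Delta_n^*,\Gamma_n)\|_2+o(1).\]
\end{proposition}

\begin{proof}
Put $q=e_{k,n}$ and $\alpha=\lambda(q)-1=O(n^{-1/2}R^{-2})$. Let $t(s)=\int_0^se^{\alpha r}\mathrm{d}r$ and $\gamma_s=g_{t(s)q}$. By \eqref{eq:action}, $(\gamma_s)$ is a one-parameter group with scale factors $e^{\alpha s}$. It preserves admissibility, and $Z(\gamma_s\varphi)=\gamma_sZ(\varphi)$. Under this flow the weight of a point $(x,h)$ has velocity $\alpha h+q(x)$. Define
\[\omega(x,h)=(d+1)\alpha+(\alpha h+q(x))\ell(h),\qquad\mathcal S(\varphi)=\sum_{\zeta\in\varphi}\omega(\zeta)-\int_{Z(\varphi)}\omega\,\mathrm{d}\mu.\]

The weight $h_s$ of $\gamma_s\zeta$ is analytic in $s$, hence piecewise monotone. So $e^{(d+1)\alpha s}f(h_s)$ is locally absolutely continuous, and its derivative is $\omega(\gamma_s\zeta)$ times itself. The function $\omega f$ is locally integrable, and $Z(\gamma_s\varphi)\cap\{h\ge0\}$ is bounded, locally uniformly in $s$. Integration over $\zeta\in Z(\varphi)$ therefore shows that $\mu(Z(\gamma_s\varphi))$ is locally absolutely continuous with derivative $\int_{Z(\gamma_s\varphi)}\omega\,\mathrm{d}\mu$. It follows that
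\[\rho_s(\varphi)=e^{(d+1)\alpha s|\varphi|}\rho(\gamma_s\varphi)\]
is locally absolutely continuous in $s$, with derivative $\mathcal S(\gamma_s\varphi)\rho_s(\varphi)$.

Let $\chi(\varphi)=\one\{|\varphi|\ge2\}\min\{1,(L^2+1-\max_{W_n}U_\varphi)_+\}$ and
\[G(\varphi)=\chi(\varphi)\,\psi(\Delta_n^*(\varphi),\Gamma_n(\varphi)).\]
By \eqref{eq:equivariance}, the error of any procedure varies smoothly along the flow. Only its $k$-th coordinate moves, with velocity $-\lambda(\hat q)$, and this is $-1+o(1)$ uniformly where the error is bounded. Further, $U_{\gamma_s\varphi}=U_\varphi+t(s)(\alpha U_\varphi+q)$. Its maximum over $W_n$ is a convex function of $t(s)$, whose right derivative at zero is uniformly $o(1)$ if $0\le U_\varphi\le L^2+1$ on $W_n$. Thus $s\mapsto G(\gamma_s\varphi)$ is locally Lipschitz, and its right derivative $\dot G(\varphi)$ at zero satisfies
\begin{equation}\label{eq:Gdot}
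\dot G(X_n)=-\chi(X_n)\,\partial_k\psi(\Delta_n^*,\Gamma_n)+o(1),
\end{equation}
with a deterministic bound on the remainder.

Let $B_n=\{(x,h):\dist(x,W_n)\le2L,\ 0<h\le2L^2\}$. If $G(X_n)\ne0$, then $B_n$ contains $X_n$ and $Z(X_n)\cap\{h>0\}$, so that $\mathcal S(X_n)=M_{W_n}(\omega\one_{B_n})$. By Lemma \ref{lem:iso} and Minkowski's inequality,
\[\|M_{W_n}(\omega\one_{B_n})\|_2\le\Big(J\int_{\dist(x,W_n)\le2L}q(x)^2\,\mathrm{d}x\Big)^{1/2}+K|\alpha|\sqrt n\,\Big(L^2\sqrt J+\Lambda(2L^2)^{1/2}\Big),\]
where $\Lambda(r)=\int_0^rp\,\mathrm{d}F$. Since $p$ is non-increasing and $f(0)=0$, we have $f(h)p(h)\le\int_0^h|\ell|p\,\mathrm{d}F\le\sqrt{J\Lambda(r)}$ for $h\le r$. Integrating over $h$ gives $\Lambda(r)\le Jr^2$. As $|\alpha|\sqrt n=O(R^{-2})$, we conclude that
\begin{equation}\label{eq:score}
\|M_{W_n}(\omega\one_{B_n})\|_2\le\sqrt J+o(1).
\end{equation}
In particular $(\dot G+G\mathcal S)(X_n)$ is integrable.

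By a change of variables, $\int G(\gamma_s\varphi)\rho_s(\varphi)\,\mathrm{d}\varphi$ does not depend on $s$. Subtract its values at $s=1$ and $s=0$, and use Fubini's theorem and the same change of variables:
\[0=\int_0^1\!\!\int(\dot G+G\mathcal S)(\gamma_s\varphi)\rho_s(\varphi)\,\mathrm{d}\varphi\,\mathrm{d}s=\EE(\dot G+G\mathcal S)(X_n).\]
The proposition follows from \eqref{eq:Gdot}, \eqref{eq:score}, the Cauchy-Schwarz inequality and $\PP(\chi(X_n)=1)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
By Propositions \ref{prop:clt} and \ref{prop:v}, $\Delta_n^*$ converges in distribution to $N'\sim\mathcal N(0,vI_{d+1})$ with $v\le1/J$. This settles the case $J=\infty$, so let $J<\infty$.

View $\Gamma_n$ as an element of the one-point compactification of $\RR^{d+1}$. Every subsequence has a further subsequence along which $(\Delta_n^*,\Gamma_n)$ converges in distribution to a pair $(N',\Gamma)$. Proposition \ref{prop:stein} gives $(\EE\partial_k\psi)^2\le J\,\EE\psi^2$, where all functions are evaluated at $(N',\Gamma)$. By a cut-off argument this extends to $\psi=u_k+t\psi_1$:
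\[(1+t\,\EE\partial_k\psi_1)^2\le J\big(v+2t\,\EE(N'_k\psi_1)+t^2\EE\psi_1^2\big),\qquad t\in\RR.\]
Taking $t=0$ shows $v=1/J$, which proves part 1.

The two sides now agree at $t=0$, so their derivatives agree there. This is Stein's identity
\[\EE\,\partial_k\psi_1(N',\Gamma)=J\,\EE\big(N'_k\psi_1(N',\Gamma)\big).\]
For $0\le w\in C_c^1(\RR^{d+1})$, the measure $\pi=\EE(w(\Gamma)\one\{N'\in\cdot\})$ therefore solves $\nabla\pi=-Ju\pi$ in the sense of distributions. Then $e^{J\|u\|^2/2}\pi$ has zero gradient, so $\pi$ is a multiple of the law of $N'$. Hence $N'$ and $\Gamma$ are independent.

For compact $A$, the set $\{(u,u'):u'\ne\infty,\ u+u'\in A\}$ is closed. Along the subsequence we obtain
\[\limsup\PP(\Delta_n\in A)\le\PP(\Gamma\ne\infty,\ N'+\Gamma\in A)\le\PP(N'\in A).\]
The last step is Anderson's inequality \cite{And}: a translation does not increase the centered Gaussian measure of a symmetric convex set. If $\Delta_n$ converges in distribution along the subsequence, then $\Gamma$ is finite and the limit is $N'+\Gamma$.
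\end{proof}

\begin{remark}[Edge effects]\label{rem:edge}
Suppose that only the intersections of the cells with $W_n$ are recorded. They are a function of the orbit of $X_n$, so our lower bounds remain valid. Conversely, put $n'=\lfloor(R-L^2)^d\rfloor$. On $E_n$ each recorded piece has diameter at most $2L$, so for large $n$ the cells of $X_{n'}$ lie in the interior of $W_n$. The proof of \cite[Theorem 2]{JJV} applies to these cells. Any configuration which reproduces the data satisfies $x_i'-x_j'=\lambda_{ij}(x_i-x_j)$ across each of their facets. The three facets around a $(d-2)$-face have the same factor, and such faces link all the facets in question. The facet hyperplanes then fix the weights up to a constant. So the data determine the orbit of $X_{n'}$. Since $n'/n\to1$, running our procedures with $n'$ in place of $n$ changes neither the rates nor the limit laws.
\end{remark}

\section{Faster and exact inversion}\label{sec:fast}
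For $J=\infty$, Theorem \ref{thm:efficient} says only that $\Delta_n^*\to0$. We now find the best accuracy in two such cases. In the first, $F$ behaves like a power at zero. As in one-dimensional location problems \cite{IH}, the rate is then set by a Hellinger distance.

\begin{theorem}\label{thm:power}
Let $\FF$ have a density $f$, let $0<\theta<2$, and suppose that for all small $s>0$
\begin{equation}\label{eq:power}
F(s)\ge s^\theta/K,\qquad\int_\RR\big(\sqrt{f(h+s)}-\sqrt{f(h)}\big)^2\mathrm{d}h\le Ks^\theta.
\end{equation}
\begin{enumerate}
\item Among the members $\varphi$ of the orbit with non-negative weights, choose one which minimizes $\int_{W_n}U_\varphi$. This procedure has $\Delta_n=O_P(n^{1/2-1/\theta})$.
\item For every sequence of procedures, $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\PP(\|\Delta_n\|\le\delta n^{1/2-1/\theta})=0$.
\end{enumerate}
The optimal rates are thus $n^{-1/\theta}$ for the weights and $n^{-1/\theta-1/d}$ for the locations.
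\end{theorem}

\begin{proof}
Put $\varepsilon_n=n^{-1/\theta}$ and $|q|_n=\max_{W_n}|q|$. Note that $|\lambda(q)-1|\le K|q|_nR^{-2}$, and that \eqref{eq:power} implies $F(s)\le Ks^\theta$ for small $s$.

\emph{Part 1.} A polynomial $q\in\cQ$ with $|q|_1=1$ and $\int_Wq\le0$ is negative somewhere in the interior of $W$. By compactness there are $\delta>0$ and closed balls $B_1,\dots,B_l$ in the interior of $W$ with the following property: if $|q|_1=1$ and $\int_Wq\le\delta$, then $q<-\delta$ on some $B_i$.

Fix $M>0$ and let $t=M\varepsilon_n$. With probability at least $1-le^{-M^\theta/K}$, each set $RB_i\times(0,t]$ contains a point $(x,h)$ of $\eta$. Such a point belongs to $X_n$ unless another point $(x',h')$ of $\eta$ satisfies $\|x-x'\|^2+h'\le t$. The expected number of these pairs is at most $KnF(t)^2t^{d/2}\to0$. Hence, with probability at least $1-le^{-M^\theta/K}-o(1)$, the event $E_n$ occurs and each $RB_i\times(0,t]$ meets $X_n$. We work on this event, with $n$ large.

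Let $\mathcal K$ be the set of $q\in\cQ$ such that
\[\lambda(q)h+q(x)-\tfrac14\|\nabla q(x)\|^2\ge0\ \text{ for all }(x,h)\in X_n,\qquad\int_{W_n}\big((\lambda(q)-1)U+q\big)\le0.\]
It is closed and convex, and it contains $0$. Suppose that $q\in\mathcal K$ has $|q|_n=2t/\delta$. The second condition gives $n^{-1}\int_{W_n}q\le KL^2R^{-2}|q|_n\le\delta|q|_n$, so $q<-2t$ on some $RB_i$. Since $\lambda(q)\le2$, a point of $X_n$ in $RB_i\times(0,t]$ then violates the first condition. By convexity, $|q|_n<2t/\delta$ throughout $\mathcal K$. In particular $\mathcal K$ is compact and $\lambda>0$ on $\mathcal K$. By \eqref{eq:g} and \eqref{eq:action}, the minimization problem has a solution, and every solution has $\hat q\in\mathcal K$. Thus $\|\Delta_n\|\le2M\sqrt n\,\varepsilon_n/\delta$, and part 1 follows because $M$ is arbitrary.

\emph{Part 2.} Let $q_s(y)=sy_1/R$, where $y_1$ is the first coordinate and $0\le s\le\varepsilon_n$. Then $\lambda(q_s)=1$, and $g_{q_s}\eta$ is a Poisson process with intensity function $f(h-sx_1/R-s^2/(4R^2))$. Two finite Poisson processes with intensity functions $f_1,f_2$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2)$. Their total variation distance is therefore at most $(\int(\sqrt{f_1}-\sqrt{f_2})^2)^{1/2}$. We apply this to the restrictions of $\eta$ and $g_{q_s}\eta$ to $2W_n\times(-\infty,2L^2]$. On $E_n$, the points of these restrictions whose cells meet $W_n$ in positive volume form $X_n$ and $g_{q_s}X_n$ respectively. By \eqref{eq:power}, the laws of $X_n$ and $g_{q_s}X_n$ are within total variation distance $K(ns^\theta)^{1/2}+o(1)$.

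The component of $q_s$ orthogonal to the constants has norm $as\sqrt n$ in $L^2(W_n)$, where $a>0$ depends only on $W$. Fix $k\in\mathbb N$ and $0<\delta<a/(5k)$, and put $s_i=5i\delta\varepsilon_n/a$. If the error at some configuration is at most $\delta\varepsilon_n\sqrt n$, then $\lambda(\hat q)\ge1/2$ there, for large $n$. So \eqref{eq:equivariance} shows that the events
\[\{|X_n|\ge2,\ \|\Delta_n(g_{q_{s_i}}X_n)\|\le\delta\varepsilon_n\sqrt n\},\qquad i=1,\dots,k,\]
are disjoint. One of them has probability at most $1/k$, and therefore
\[\limsup_{n\to\infty}\PP(\|\Delta_n\|\le\delta\varepsilon_n\sqrt n)\le1/k+K(k\delta)^{\theta/2}.\]
Let $\delta\downarrow0$ and then $k\to\infty$.
\end{proof}

\begin{example}
The uniform distribution on $(0,1)$ satisfies \eqref{eq:power} with $\theta=1$. Next let $f(h)$ be proportional to $h^{\theta-1}$ on $(0,\infty)$, as for the $\beta$-Voronoi tessellations (see \cite{GW}). If $0<\theta<2$, then \eqref{eq:power} holds by scaling. If $\theta>2$, then $J<\infty$ by Lemma \ref{lem:p}. For $\theta\ne2$ the optimal rate for the weights is therefore $n^{-1/\min(\theta,2)}$.
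\end{example}

In the second case, the ambiguity disappears altogether. Note that $\Delta_n=0$ means that all locations, and all weights up to a common shift, are recovered without error.

\begin{theorem}[Exact inversion]\label{thm:exact}
Choose a member of the orbit in which at least $d+3$ points have weight zero, if there is one. If $\FF$ has an atom, then almost surely this procedure has $\Delta_n=0$ for all large $n$. If $\FF$ is absolutely continuous, then $\PP(\Delta_n=0,\ |X_n|\ge2)=0$ for every procedure and every $n$.
\end{theorem}

\begin{proof}
Consider the determinant of the matrix with rows $(h_i,1,x_i,\|x_i\|^2)$, $i=1,\dots,d+3$. For fixed weights which are not all equal, say $h_1\ne h_2$, it is a non-zero polynomial in the locations. To see this, take $x_1=x_2$ and choose $x_2,\dots,x_{d+3}$ on no common sphere or hyperplane. By the Mecke equation, almost surely the determinant vanishes for distinct points of $\eta$ only if their weights are equal. Likewise, almost surely no non-zero member of $\cQ$ vanishes at $d+2$ locations of $\eta$.

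Suppose that the map with parameters $(\lambda,c,z)$ gives weight zero to $d+3$ points of $X_n$. In lifted coordinates this says that $h_i=r(x_i)$ for these points, where
\[r(x)=\frac{\|\lambda x+c\|^2-z}{\lambda}-\|x\|^2\in\cQ.\]
The determinant then vanishes, so the $h_i$ are equal and $r$ is constant. Hence $\lambda=1$ and $c=0$, that is, $\Delta_n=0$.

Such a map exists as soon as $X_n$ contains $d+3$ points of equal weight. If $h_0$ is an atom of $\FF$, the points of $\eta^*$ with weight $h_0$ form a stationary ergodic process of intensity $p(h_0)\FF(\{h_0\})>0$. There are almost surely infinitely many of them, and each eventually belongs to $X_n$. This proves the first claim.

For the second claim, let $\mathcal A=\{\varphi:|\varphi|\ge2,\ \Delta_n(\varphi)=0\}$ and $q_s(y)=sy_1$. By \eqref{eq:equivariance}, the sets $g_{q_s}\mathcal A$, $s\in\RR$, are pairwise disjoint. They all have the same mass under the $\sigma$-finite measure $\mathrm{d}\varphi$, so this mass is zero. Now use the density \eqref{eq:density}.
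\end{proof}

\section{Concluding remarks}\label{sec:conclusion}
Consistent inversion requires only stationarity and a first moment. For Poisson generators the attainable accuracy is decided by the regularity of the weight distribution. We have found the optimal limit law whenever $J<\infty$, the optimal rate under \eqref{eq:power}, and exact inversion in the presence of an atom.

For other weight distributions with $J=\infty$, such as singular continuous ones or the density $f(h)=h$, we have shown that the rate $n^{-1/2}$ can be beaten, but we have not identified the best rate. Nor have we determined the rate of the estimator in Theorem \ref{thm:consistent}. Finally, the selection of a test functional in section \ref{sec:def} is designed for the asymptotic result, and we have not studied its behavior in windows of moderate size.

\section{Additional proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:local}]
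Part 1 holds because the weights are positive.

For part 2, fix $h_0$ with $F(h_0)>0$. For large $t$, a point of $\eta$ in $B(y,t/2)\times(0,h_0]$ forces $U<t^2$ on $\bar B(y,1)$. The probability that there is no such point is at most $e^{-t^d/K}$. Covering $\bar B(0,r)$ by $Kr^d$ unit balls gives the first bound; for bounded $t$ it holds after enlarging $K$. The second bound follows by summing over the shells $r+i\le\|y\|\le r+i+1$, $i\ge0$.

For part 3, put $t=\|y\|/4\ge r$ and $E=\{\max_{\bar B(0,r)}U<t^2\}$. By part 1, $\xi\one_E$ depends only on the points located in $B(0,2t)$, so it is independent of its shift by $y$. It remains to use $\|\xi\one_{E^c}\|_2\le\|\xi\|_4\PP(E^c)^{1/4}$ and part 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:p}]
Monotonicity is clear. We have $p(h)\ge\PP(U(0)>h)>0$, the latter being the void probability of a bounded set. On $G_r$ we have $\tau(0)\le\max_{\bar B(0,r)}U$, so Lemma \ref{lem:local} with $r=t=\sqrt h$ gives the tail bound.

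Almost surely some $G_r$ occurs, and then the supremum defining $\tau(x)$ is attained for every $x$. The function $y\mapsto U(y)-\|y-x\|^2$ is affine on each cell, so the supremum is attained at a vertex of the tessellation. Each level set of $\tau$ thus lies in a countable union of spheres and has volume zero. By stationarity, $\PP(\tau(0)=h)=0$ for every $h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Write $H_\zeta=\one\{\zeta\in Z_D(\eta)\}$ and $H_\zeta^{\zeta'}=\one\{\zeta\in Z_D(\eta\cup\{\zeta'\})\}$. The Mecke equation gives $\EE M_D(w)=0$ and, after expanding the square,
\[\EE M_D(w)^2=\int w(\zeta)^2\,\EE H_\zeta\,\mathrm{d}\mu+\iint w(\zeta)w(\zeta')\,\EE\big((H_\zeta-H_\zeta^{\zeta'})(H_{\zeta'}-H_{\zeta'}^{\zeta})\big)\mathrm{d}\mu^2.\]
If the last product is non-zero, then $P_\zeta\ge\min(U,P_{\zeta'})$ and $P_{\zeta'}\ge\min(U,P_\zeta)$ on $D$, while $P_\zeta<U$ on a non-empty open subset of $D$. On this subset $P_\zeta=P_{\zeta'}$, which forces $\zeta=\zeta'$. The double integral therefore vanishes. Finally, $\EE H_{(x,h)}\le p(h)$, with equality for $D=\RR^d$.
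\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
We write $\approx$ between two quantities if their difference is $O_P(n^{-\varepsilon})$ for some $\varepsilon>0$. Multiplying the difference by a power of $L$ preserves this relation.

\emph{Truncation.} Let $U'=U\wedge L^2-\EE U(0)$. On $E_n$ it agrees with $\bar U$ throughout $W_n$. For $j\le L$, the variables $\Psi_j[U'](y)$ and $\dot\Psi_j[U'](y)$ are bounded by $L$ and depend only on the points located in $B(y,2L)$. By Lemma \ref{lem:local} and \eqref{eq:sigma}, the numbers
\begin{equation}\label{eq:bias}
\EE U'(0),\qquad\EE\dot\Psi_j(U')-\beta_j,\qquad\int_{B(0,4L)}\Cov\big(\Psi_j[U'](0),\Psi_j[U'](y)\big)\mathrm{d}y-\sigma_j^2
\end{equation}
are $O(1/n)$, uniformly in $j\le L$. If $Y$ is a field with $|Y|\le L^2$ such that $Y(y)$ depends only on the points located in $B(y,6L)$, then for deterministic $w$ and large $n$
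\begin{equation}\label{eq:var}
\Var\int wY\le L^K\int w^2.
\end{equation}
We also record some properties of the functions $w_k$. They satisfy $\int w_k=0$ and $|w_k|\le Kn^{-1/2}$. The set $W_n\setminus V_n$ has volume $O(nL/R)$, so $\int(w_k-e_{k,n}\one_{W_n})^2=O(L/R)$. A translation by at most $4L$ changes $e_{k,n}\one_{W_n}$ by $O(\sqrt{L/R})$ in $L^2$. Hence
\begin{equation}\label{eq:w}
\int w_ke_{l,n}\approx\delta_{kl}\quad(l\ge0),\qquad\int w_k\,w_l(\cdot+y)\approx\delta_{kl}\quad(l\ge1),
\end{equation}
uniformly for $\|y\|\le4L$.

\emph{Step 1.} Put $A_l=\int_{W_n}e_{l,n}\bar U$ and $r_n=\Pi_n\bar U=\sum_{l=0}^{d+1}A_le_{l,n}$. By \eqref{eq:bias} and \eqref{eq:var}, $A_l=O_P(L^K)$. It follows that $\lambda(\Pi_nU)=1+O_P(L^Kn^{-1/2}R^{-2})$ and, uniformly on $W_n$,
\begin{equation}\label{eq:pilot}
\begin{gathered}
\tilde U_n=U'-r_n+O_P(L^Kn^{-1/2}R^{-2}),\\
r_n=O_P(L^Kn^{-1/2}),\qquad\nabla r_n=O_P(L^Kn^{-1/2}R^{-1}).
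\end{gathered}
\end{equation}
The same argument in $W_m$ gives $\max_{W_m}|\tilde U_m-U'|\approx0$.

\emph{Step 2.} We may thus replace $\tilde U_m$ by $U'$ in $\hat\beta_j$ and $\hat\sigma_j^2$. Apply \eqref{eq:var} to each of the averages which occur, integrate over $y$, and sum the resulting first moment bounds over $j\le L$. Together with \eqref{eq:bias}, this gives
\[\max_{j\le L}\big(|\hat\beta_j-\beta_j|+|\hat\sigma_j^2-\sigma_j^2|\big)\approx0.\]
Comparison with any fixed $j$ such that $\beta_j\ne0$ shows that $(\hat\sigma_{\hat\jmath}^2+1/L)/\hat\beta_{\hat\jmath}^2\le v+o_P(1)$. With probability tending to one, the numerator is at least $\sigma_{\hat\jmath}^2+1/(2L)$. Consequently
\begin{equation}\label{eq:selection}
\PP(|\beta_{\hat\jmath}|\ge1/L)\to1,\qquad\hat\beta_{\hat\jmath}/\beta_{\hat\jmath}\approx1,\qquad\sigma_{\hat\jmath}^2/\beta_{\hat\jmath}^2\to v\ \text{ in probability}.
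\end{equation}

\emph{Step 3.} By \eqref{eq:pilot} and Taylor's formula, uniformly in $j\le L$ and $y\in V_n$,
\[\Psi_j[\tilde U_n](y)=\Psi_j[U'](y)-r_n(y)\dot\Psi_j[U'](y)+O_P\big(L^K(n^{-1}+n^{-1/2}R^{-1})\big).\]
We have $\int|w_k|\le K\sqrt n$ and $\int(w_ke_{l,n})^2\le K/n$. Using \eqref{eq:bias}, \eqref{eq:var} and \eqref{eq:w}, we find, uniformly in $j\le L$,
\[\int w_k\Psi_j[\tilde U_n]\approx\int w_k\Psi_j[U']-\sum_{l=0}^{d+1}A_l\int w_ke_{l,n}\dot\Psi_j[U']\approx\int w_k\Psi_j[U']-\beta_jA_k.\]
These terms are $O_P(L^K)$, uniformly in $j\le L$, so $\lambda(q')\approx1$. In particular the default is used with probability tending to zero. By \eqref{eq:action}, the error polynomial is $\lambda(q')\tilde q+q'$. For $k\ge1$, the $k$-th coefficient of $\tilde q$ is $-A_k/\lambda(\Pi_nU)$. By \eqref{eq:selection} the terms containing $A_k$ cancel, and
\begin{equation}\label{eq:linear}
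\Delta_{n,k}^*\approx-\frac1{\beta_{\hat\jmath}}\int w_k\Psi_{\hat\jmath}[U'].
\end{equation}

\emph{The normal limit.} Reset $\hat\jmath$ to $1$ if it is undefined or if $\max_{W_m}U\ge L^2$. This changes $\hat\jmath$ with probability tending to zero, and makes it a function of the points located within distance $L$ of $W_m$. The integrals $\int w_k\Psi_j[U']$, $j\le L$, depend only on the points within distance $2L$ of $V_n$. For large $n$ these two regions are disjoint, so $\hat\jmath$ is independent of the integrals. By \eqref{eq:selection} and conditioning, it suffices to consider the right side of \eqref{eq:linear} with $\hat\jmath$ replaced by an arbitrary deterministic sequence $j=j_n\le L$ such that $|\beta_j|\ge1/L$ and $\sigma_j^2/\beta_j^2\to v$.

This random vector has mean zero, because $\int w_k=0$. By \eqref{eq:bias} and \eqref{eq:w}, its covariance matrix tends to $vI_{d+1}$. The joint cumulant of $\Psi_j[U'](y_1),\dots,\Psi_j[U'](y_i)$ is $O(L^i)$, and it vanishes unless all $y_l$ lie within distance $4iL$ of $y_1$. The cumulants of the vector of order $i\ge3$ are therefore $O(L^{Ki}n^{1-i/2})$ and tend to zero. The method of moments completes the proof.
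\end{proof}

\end{document}
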